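# THE MINIMAX NUMBER OF EVALUATIONS FOR ONE-DIMENSIONAL CONVEX ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case number of exact evaluations that a deterministic algorithm needs to find a point with residual below $\delta$ for a nondecreasing convex function that changes sign on $[0,m]$ and has slope at most $c$. The number is given by a one-variable recursion. It equals $\log_\beta(cm/\delta)+O(1)$ for a constant $\beta$ between $3.477$ and $3.489$. If evaluations only return intervals of width at most $\delta$ containing the true values, twelve additional evaluations suffice, so the optimal base is again $\beta$. The earlier upper bounds had base $3$ in the exact case and about $2.73$ in the inexact case.

## 1 INTRODUCTION

Fix $m,c,\delta>0$. Write $\mathcal H$ for the class of continuous, nondecreasing, convex functions $h:[0,m]\to\mathbb R$ with $h(0)<0<h(m)$ and left derivative at most $c$ at $m$. The task is to return a *$\delta$-root* of an unknown $h\in\mathcal H$, meaning a point $x$ with $|h(x)|<\delta$. An *exact* evaluation at $x$ returns $h(x)$. An *inexact* evaluation returns an arbitrary interval of width at most $\delta$ that contains $h(x)$. The evaluations at $0$ and $m$ are supplied in advance and are not counted. Let $N_0$ be the least number of exact evaluations with which a deterministic algorithm succeeds on all of $\mathcal H$, and let $N_1$ be the corresponding number of inexact evaluations.

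Ehrlichman and Henderson (2007) posed this problem, motivated by the computation of exercise boundaries for American options by simulation. Bisection uses about $\log_2(cm/\delta)$ evaluations. Their Theorems 2 and 4 improve this to

$$N_0\le\left\lceil\log_3\frac{cm}{2\delta}\right\rceil,\qquad N_1\le\left\lceil\log_\theta\frac{cm+\delta}{19\delta}\right\rceil+3,$$

with a constant $\theta>2.73$. They give no lower bound, and we know of no later improvement of either estimate.

Related work treats other error measures or other classes. Gross and Johnson (1959) derive a functional equation for the search that minimizes the length of an interval containing the zero of a convex function. Aravkin et al. (2016) prove logarithmic bounds for secant and Newton methods with a residual stopping rule and relative evaluation errors. Wang, Chen, and Xia (2027) find superlinear minimax rates for the location of the root, given derivatives and slopes bounded away from zero. The class $\mathcal H$ has no such lower bound on slopes. Orseau and Hutter (2023) use convexity to shorten line searches for a minimum.

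Our first contribution is the exact value of $N_0$ for every $m,c,\delta$ (Theorem 4). Revealing left derivatives does not reduce this number. A randomized algorithm with a fixed budget and success probability above $1/2$ needs at least half of it. With $\lceil x\rceil_+=\max\{0,\lceil x\rceil\}$, we deduce that

$$\log_{3.489}\frac{cm}{12\delta}<N_0\le\left\lceil\log_{3.477}\frac{cm}{7\delta}\right\rceil_+ ,$$

and we give a closed-form sampling rule that meets the upper bound (Theorem 6). We also prove that $N_0=\log_\beta(cm/\delta)+O(1)$ for a single constant $\beta$ (Theorem 8).

Our second contribution is that inexact evaluations cost only an additive constant: $N_0\le N_1\le N_0+12$ (Theorem 9).

The search triangle, and the use of a potential to choose the next point, are due to Ehrlichman and Henderson (2007). Solving a search problem by a recursion on the number of remaining evaluations follows Gross and Johnson (1959).

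Section 2 explains on an example why the base $3$ can be improved. Section 3 sets up the recursion and the algorithm. Sections 4 and 5 treat exact and inexact evaluations, and Section 6 compares the bounds numerically.

## 2 AN EXAMPLE

This section is motivation only. Suppose that a nondecreasing convex function takes the values $0$ and $1$ at the ends of $[0,1]$ and has slope at most $4$. Its graph lies in the triangle with vertices $(0,0)$, $(3/4,0)$ and $(1,1)$. Describe such a triangle by its height $t$ and by the ratio $\kappa$ of the slopes of its two slanted sides. Here $t=1$ and $\kappa=4$.

Ehrlichman and Henderson (2007) measure the triangle by $t\sqrt{\kappa-1}$ and sample at $2/3$. Two replies are worst for this measure. The reply $1/3$ leaves a triangle with $t=1/3$ and $\kappa=4$. The reply $0$ leaves one with $t=1$ and $\kappa=4/3$. In both cases the measure is divided by $3$.

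The two triangles are not equally difficult, however. The first has the original shape, so the same reply can be repeated. The second is thin, and the next evaluation divides its measure by more than $4$. It therefore pays to sample further left, accepting a worse outcome after the reply $0$ in exchange for a better one after a positive reply. The rule of Section 4.2 samples at about $0.615$. To find the best balance, we compute how difficult each triangle is.

## 3 STATES AND THE RECURSION

We treat the two kinds of evaluation together, with $e=0$ for exact and $e=1$ for inexact evaluations. Put

$$g=\frac{h+\delta}{2\delta},\quad R_0=\frac{cm}{2\delta}\quad(e=0),\qquad\qquad g=\frac h\delta,\quad R_1=\frac{cm}{\delta}\quad(e=1).$$

Then $x$ is a $\delta$-root exactly when $-e<g(x)<1$, and the slopes of $g$ are at most $R_e/m$. From an evaluation at $x$ we keep only the upper estimate of $g(x)$. This *reading* $\tau$ satisfies $\tau-e\le g(x)\le\tau$.

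A *state* is a quadruple $(a,b,t,w)$ with $0\le a<b\le m$, $t\ge1$ and $w>0$, such that

$$g(a)\le0,\qquad g(b)\le t,\qquad g(x)>-e\ \text{ for all }x\in[a,b]\text{ with }x>b-w .$$

Its *ratio* is $\kappa=(b-a)/w$.

If the reading at $0$ is positive, then $0$ is a $\delta$-root, because $h(0)<0$. If the reading $t$ at $m$ is below $1$, then $m$ is a $\delta$-root, because $h(m)>0$. Otherwise the bound $g(x)\ge t-e-(m-x)R_e/m$ shows that $(0,m,t,tm/R_e)$ is a state. This *initial state* has ratio $R_e/t$.

**Proposition 1.** *Let $(a,b,t,w)$ be a state with ratio $\kappa$.*

*(a) If $\kappa(t-1)<t$, then the open interval from $\max\{a,b-w\}$ to $a+(b-a)/t$ is nonempty and consists of $\delta$-roots.*

*(b) Let $0<s<1$, and let $\tau$ be the reading at $x=b-s(b-a)$.*

- *If $\tau\le0$, then $(x,b,t,w)$ is a state with ratio $s\kappa$.*
- *If $0<\tau<1$, then $x$ is a $\delta$-root.*
- *If $\tau\ge1$, then $\tau<t+e$, and $\big(a,\,x,\,\tau,\,\tau(b-x)/(t+e-\tau)\big)$ is a state with ratio*

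$$\kappa'=\frac{1-s}{s}\cdot\frac{t+e-\tau}{\tau}.\tag{1}$$

*Proof.* By convexity, $g(x)\le t(x-a)/(b-a)$ on $[a,b]$. The hypothesis of (a) is equivalent to $b-w<a+(b-a)/t$, so (a) follows.

The first two cases of (b) are immediate. In the third, $\tau\le g(x)+e\le(1-s)t+e<t+e$. For $x'\le x$, convexity together with $g(x)\ge\tau-e$ and $g(b)\le t$ gives

$$g(x')\ge\tau-e-(x-x')\,\frac{t+e-\tau}{b-x}.$$

The right side exceeds $-e$ when $x-x'<\tau(b-x)/(t+e-\tau)$. Formula (1) follows from $(x-a)/(b-x)=(1-s)/s$. ∎

We now define a threshold $K_n(t)$ for the ratios that $n$ evaluations can handle at height $t$. Set $K_n(t)=\infty$ for $0<t\le1$. For $t>1$, set

$$K_0(t)=\frac t{t-1},\qquad M_n(t)=\inf_{0<\tau<t}\frac{\tau K_n(\tau)}{t-\tau},\qquad K_{n+1}(t)=K_n(t)\big(1+M_n(t+e)\big).\tag{2}$$

Finally, let

$$r_n=\inf_{t>1}\,tK_n(t).$$

We add a superscript $(0)$ or $(1)$ when the value of $e$ needs to be shown. Direct minimization gives $r_0=4$ and $M_0(t)=4t/(t-1)^2$. With $u=1/t$, it follows that

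$$K_1^{(0)}(t)=\frac{(1+u)^2}{(1-u)^3},\qquad K_1^{(1)}(t)=\frac{(1+2u)^2}{1-u}.\tag{3}$$

**Proposition 2.** *For $e\in\{0,1\}$ and every $n$, the following hold on $(1,\infty)$.*

*(a) $K_n$ is finite, continuous, nonincreasing and at least $K_0$. The infima defining $M_n(t)$ and $r_n$ are attained.*

*(b) $tM_n(t)$ is nonincreasing and at least $r_n$.*

*(c) $r_{n+1}\ge\frac95r_n$.*

*Proof.* Suppose that $K_n$ has the four properties in (a). Then $\tau K_n(\tau)$ tends to infinity at both ends of $(1,\infty)$, so the infima are attained. The function $1/M_n(t)=\sup_{\tau>1}(t-\tau)/(\tau K_n(\tau))$ is positive, finite, nondecreasing and convex, hence continuous. So $K_{n+1}$ has the same four properties, and (a) follows by induction.

Part (b) follows from $tM_n(t)=\inf_{\tau<t}\tau K_n(\tau)/(1-\tau/t)$. For (c), part (b) gives

$$tK_{n+1}(t)\ge\max\{t,r_n\}\Big(1+\frac{r_n}{t+1}\Big)\ge r_n\Big(1+\frac{r_n}{r_n+1}\Big),$$

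and $r_n\ge4$. ∎

**Proposition 3.** *From a state with $\kappa<K_n(t)$, a $\delta$-root can be found with at most $n$ evaluations. In particular, $N_e\le n$ whenever $R_e<r_n^{(e)}$.*

*Proof.* For $n=0$ this is Proposition 1(a). For the inductive step we may assume $K_n(t)\le\kappa<K_{n+1}(t)$. By (2), we can choose $s\in(0,1)$ with

$$\frac1{1+M_n(t+e)}<s<\frac{K_n(t)}\kappa .\tag{4}$$

Evaluate at $b-s(b-a)$. A reading $\tau\le0$ gives the ratio $s\kappa<K_n(t)$. For a reading $\tau\ge1$ we have

$$\frac{1-s}s<M_n(t+e)\le\frac{\tau K_n(\tau)}{t+e-\tau},$$

so $\kappa'<K_n(\tau)$ by (1). Any other reading yields a $\delta$-root. This completes the induction.

If $R_e<r_n$, the initial state has ratio $R_e/t<K_n(t)$, whatever the value of $t$. ∎

## 4 EXACT FUNCTION EVALUATIONS

Throughout this section $e=0$, except in Proposition 7(b).

### 4.1 The Minimax Count

We show that the algorithm of Proposition 3 is optimal. Suppose that $r_n\le R_0$. We build a binary tree whose $2^{n+1}$ leaves are piecewise linear functions $g$.

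A node at level $j\in\{n,n-1,\dots,0\}$ consists of numbers $0\le a<b\le m$, $t>1$ and $0<z\le r_n/m$ with

$$z(b-a)/t=K_j(t),\tag{5}$$

together with the values of $g$ on $[0,a]\cup[b,m]$. On $[0,a]$ the function is zero. On $[b,m]$ it is convex, has $g(b)=t$, and has slopes between $z$ and $r_n/m$. At the root we take $a=0$, $b=m$, $z=r_n/m$, and $t$ a minimizer of $tK_n(t)$.

Consider a node at level $j\ge1$. Let $M=M_{j-1}(t)$, and let $\tau\in(1,t)$ attain this infimum. Put $s=1/(1+M)$ and $\xi=b-s(b-a)$. The node has two children at level $j-1$.

- The *flat child* sets $g=0$ on $[a,\xi]$ and has parameters $(\xi,b,t,z)$. It satisfies (5) because $sK_j(t)=K_{j-1}(t)$.
- The *sloped child* makes $g$ linear on $[\xi,b]$ with $g(\xi)=\tau$. It has parameters $(a,\xi,\tau,z')$, where $z'=(t-\tau)/(b-\xi)$. Since $z(b-\xi)=tK_{j-1}(t)>t$, we have $0<z'<z$, so convexity is preserved. It satisfies (5) because $z'(\xi-a)/\tau=(t-\tau)M/\tau=K_{j-1}(\tau)$.

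At level $0$, equation (5) says that $b-t/z=a+(b-a)/t$. Call this point $\xi$. The two children are now leaves. On $[a,b]$, the flat child is $g(x)=\max\{0,z(x-\xi)\}$ and the sloped child is $g(x)=t(x-a)/(b-a)$.

Every leaf is convex and nondecreasing, with slopes at most $r_n/m\le R_0/m$. Hence $h=2\delta g-\delta$ belongs to $\mathcal H$. All leaves have the same values at $0$ and $m$.

Given a node and a point $x\in[0,m]$, say that the flat child *settles* $x$ if $x\le\xi$, and that the sloped child settles $x$ if $x>\xi$. All leaves under the settling child have the same value at $x$, and the same left derivative if $x>0$. That value is either $0$ or greater than $1$. So $x$ is not a $\delta$-root of any of these leaves.

**Theorem 4.** *For all $m,c,\delta>0$,*

$$N_0=\min\Big\{n\ge0:\ \frac{cm}{2\delta}<r_n^{(0)}\Big\}.$$

*No deterministic algorithm does better even if each counted evaluation also reveals the left derivative. In either model, a randomized algorithm that uses at most $k$ evaluations and succeeds with probability greater than $1/2$ on every $h\in\mathcal H$ has $k\ge N_0/2$.*

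*Proof.* The upper bound is Proposition 3. Suppose that $r_n\le R_0$, and consider a deterministic algorithm with $n$ evaluations. Descend the tree, at each of the levels $n,\dots,1$ moving to the child that settles the algorithm's next point. This determines the reply to that point. At level $0$, move to the leaf that settles the output. The algorithm fails on this leaf, which proves the first two assertions.

For the last assertion we use a random input, as in Yao (1977). Assume $N_0\ge1$, put $n=N_0-1$, and suppose that $k\le n/2$. We may assume that the algorithm makes exactly $k$ evaluations, so that it names $k+1$ points including its output.

Choose a leaf by tossing a fair coin at each of the $n+1$ levels. Keep the algorithm waiting at its current point until a toss selects the child that settles this point. Then give it the reply and let it name its next point. The current point depends only on the algorithm's own randomness and on earlier tosses, so each toss settles it with conditional probability $1/2$. All $k+1$ points are therefore settled with probability

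$$P\{\mathrm{Bin}(n+1,1/2)\ge k+1\}\ge1/2 .$$

In that event the output is wrong. Hence the algorithm fails with probability at least $1/2$ on some leaf. Success therefore requires $k>n/2$, that is, $k\ge N_0/2$. ∎

### 4.2 Explicit Bounds and a Closed-Form Rule

The recursion (2) nearly preserves the family $P_\lambda(t)=(1+\lambda/t)^6$, $\lambda>0$. Put

$$C=6^6/5^5=14.92992,\qquad\mu(v)=Cv(1+v)^5,\qquad\gamma=3.477,\qquad\Gamma=3.489.$$

**Proposition 5.** *(a) $\min_{t>0}tP_\lambda(t)=C\lambda$, attained at $t=5\lambda$. For $T>0$ and $v=\lambda/T$,*

$$\min_{0<\tau<T}\frac{\tau P_\lambda(\tau)}{T-\tau}=\mu(v),\qquad\text{attained at }\tau=\frac{5\lambda}{1+6v}.$$

*(b) $(1+v)^6(1+\mu(v))\ge(1+\gamma v)^6$ for all $v>0$.*

*(c) $(1+v)^6(1+\mu(v))\le(1+\Gamma v)^6$ for $0<v\le0.088$.*

*Proof.* With $y=\lambda/\tau>v$, the quotient in (a) is $v(1+y)^6/(y-v)$. Write $1+y$ as $y-v$ plus five copies of $(1+v)/5$. The arithmetic–geometric mean inequality gives $(1+y)^6\ge C(y-v)(1+v)^5$, with equality at $y=(1+6v)/5$. This proves the second claim of (a). The same inequality with $v=0$ proves the first.

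For $G\in\{\gamma,\Gamma\}$, consider

$$Q_G(v)=\frac{(1+v)^6(1+\mu(v))-(1+Gv)^6}{v}=\sum_{i=0}^{11}p_iv^i,\qquad p_i=C\binom{11}{i}-\binom6{i+1}(G^{i+1}-1).$$

Substitution gives these bounds on the coefficients.

| | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_i$, $i\ge5$ |
|---|---|---|---|---|---|---|
| $G=\gamma$, at least | $0.0679$ | $-2.114$ | $0$ | $286$ | $1883$ | $0$ |
| $G=\Gamma$, at most | $0$ | $-3.36$ | $-8$ | $256$ | $1831$ | $6900$ |

The function $286v^3+1883v^4$ is convex for $v\ge0$. Its tangent at $v=0.043$ shows that it is at least $2.185v-0.0648$. Hence $Q_\gamma(v)\ge0.0031+0.071v>0$, which proves (b).

For $0<v\le0.088$ we have $\sum_{i\ge5}p_iv^i\le6900v^5/(1-v)\le7600v^5$. Therefore

$$Q_\Gamma(v)/v\le-3.36-8v+256v^2+1831v^3+7600v^4 .$$

The right side is convex for $v\ge0$. It equals $-3.36$ at $0$ and is less than $-0.37$ at $0.088$, so it is negative in between. This proves (c). ∎

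We first bound $r_n$ from below. By (3),

$$\log K_1(t)=2\log\frac{1+u}{1-u}-\log(1-u)\ge5u,$$

so $K_1>P_{5/6}$. If $K_n\ge P_\lambda$, then Proposition 5(a,b) gives $K_{n+1}\ge P_{\gamma\lambda}$. Thus $r_n\ge\frac56C\gamma^{n-1}>3.5\,\gamma^n$ for $n\ge1$. Also $r_0=4>3.5$.

For the upper bound, put $\lambda_n=0.4\,\Gamma^n$. We claim that

$$K_n(t)\le P_{\lambda_n}(t)\qquad\text{for }t\ge3.27\lambda_n .$$

For $n=0$ we have $u=1/t<0.765$. The concave function $\log(1-u)+6\log(1+0.4u)$ vanishes at $0$, and it is positive at $0.765$ because $0.235\cdot1.306^6>1.16$. This gives the claim for $n=0$.

Now let $t\ge3.27\lambda_{n+1}$. Then $v=\lambda_n/t<0.088$, so the minimizer $5\lambda_n/(1+6v)$ in Proposition 5(a) exceeds $3.27\lambda_n$. The inductive hypothesis applies at that point and gives $M_n(t)\le\mu(v)$. Proposition 5(c) then gives $K_{n+1}(t)\le P_{\lambda_{n+1}}(t)$, proving the claim.

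Taking $t=5\lambda_n$ yields $r_n\le C\lambda_n<6\,\Gamma^n$. Altogether,

$$3.5\,\gamma^n<r_n^{(0)}<6\,\Gamma^n\qquad(n\ge0).\tag{6}$$

The same family gives an algorithm that does not require solving (2). Define the *potential* of a state by

$$\Phi=t(\kappa^{1/6}-1).$$

The *closed-form algorithm* stops as soon as it has a $\delta$-root from Proposition 1. While $\Phi>5/6$, it evaluates at

$$x=b-w\Big(1+\frac{\kappa^{1/6}-1}{\gamma}\Big)^6 .\tag{7}$$

Once $\Phi\le5/6$, we have $\kappa\le P_{5/6}(t)<K_1(t)$. At most one further evaluation is then needed, and it is chosen by (4) with $n=0$.

**Theorem 6.** *For all $m,c,\delta>0$,*

$$\log_{3.489}\frac{cm}{12\delta}<N_0\le\left\lceil\log_{3.477}\frac{cm}{7\delta}\right\rceil_+ .$$

*The closed-form algorithm meets the upper bound. If $cm/\delta\le10^{100}$, it uses at most $N_0+1$ evaluations.*

*Proof.* The two bounds follow from Theorem 4 and (6).

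Consider a step (7). Put $\lambda=\Phi/\gamma$ and $v=\lambda/t$. Then $\kappa=(1+\gamma v)^6$, and the step uses $s=(1+v)^6/\kappa\in(0,1)$. A reading $\tau\le0$ gives the ratio $s\kappa=P_\lambda(t)$. For a reading $\tau\ge1$, Proposition 5(b) gives $(1-s)/s\le\mu(v)$, so $\kappa'\le P_\lambda(\tau)$ by (1) and Proposition 5(a). In both cases the new potential is at most $\Phi/\gamma$.

If the initial potential is positive, then $R_0=tP_\Phi(t)\ge C\Phi$. The algorithm therefore uses at most $1+\lceil\log_\gamma(6R_0/(5C))\rceil_+$ evaluations. For $R_0\ge4$ this is at most $\lceil\log_\gamma(R_0/3.5)\rceil$. For $R_0<4$ it uses none.

Finally, for $X=cm/\delta\le10^{100}$ we have $\log_\gamma(X/7)-\log_\Gamma(X/12)<0.94$. This gives the last assertion. ∎

Ehrlichman and Henderson (2007) also state a bound that depends on the endpoint values, namely $\lceil\log_3(\sqrt{q_2}/(2\delta))\rceil$. Here $q_2=h(m)^2(c/\Delta-1)$ and $\Delta=(h(m)-h(0))/m$. The base improves in this form too.

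To see this, move the initial $a$ to the zero of the chord of $g$. Then $\kappa=c/\Delta$ and $t\le h(m)/\delta$. For $y\ge0$ we have $(1+y)^6-1\ge6y+15y^2+20y^3\ge36y^2$, so $\Phi\le t\sqrt{\kappa-1}/6\le\sqrt{q_2}/(6\delta)$. From this state, the closed-form algorithm uses at most $1+\lceil\log_{3.477}(\sqrt{q_2}/(5\delta))\rceil_+$ evaluations.

### 4.3 The Optimal Base

The estimates (6) confine the growth of $r_n$ between two rates. We now show that there is a single rate, valid up to constant factors. Part (b) below also covers inexact evaluations, for use in Section 5.

**Proposition 7.** *For all $j,k\ge0$,*

*(a) $r^{(0)}_{j+k}\le3\,r^{(0)}_jr^{(0)}_k$;*

*(b) $r^{(e)}_{j+k+9}\ge\frac18\,r^{(e)}_jr^{(0)}_k$ for $e\in\{0,1\}$.*

*Proof of (a).* Let $t>3r_j$ and $i<j$. A minimizer of $\tau K_i(\tau)$ is smaller than $r_i$, so $M_i(t)\le r_i/(t-r_i)\le2r_i/t$. Proposition 2(c) gives $\sum_{i<j}r_i\le\frac54r_j$. Also $\log K_0(t)\le2/t\le r_j/(2t)$. Hence $\log K_j(t)\le3r_j/t$, and

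$$K_j(t)\le\frac1{1-3r_j/t}=K_0\Big(\frac t{3r_j}\Big).$$

The inequality $K_j(t)\le K_0(t/(3r_j))$ also holds for $t\le3r_j$, where its right side is infinite. For $e=0$, the recursion (2) preserves pointwise inequalities and commutes with rescaling of $t$. Thus $K_{j+k}(t)\le K_k(t/(3r_j))$ for all $t$. Multiply by $t$ and minimize.

*Proof of (b).* Quantities without a superscript refer to the given $e$. For $n\ge9$ put $\theta_n=r_{n-9}/2$. Then $\theta_n\ge2$ and $\theta_{n+1}\ge\frac95\theta_n$. We first show that heights below $\theta_n$ play no part in the infima, and then compare with the exact recursion above $\theta_n$.

*Step 1.* Let $1<t<t'\le\theta_n$ and $q=t'/t$. For $n-9\le i<n$, Proposition 2(b) gives

$$M':=M_i(t'+e)\ge\frac{r_{n-9}}{2t'}\ge1,\qquad M_i(t+e)\ge\frac{t'+e}{t+e}M'\ge\frac{1+q}2M'\ge\sqrt q\,M'.$$

Consequently

$$\frac{1+M_i(t+e)}{1+M_i(t'+e)}\ge\frac{1+\sqrt q}2\ge q^{1/4}.$$

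There are nine such factors in $K_n(t)=K_0(t)\prod_{i<n}(1+M_i(t+e))$, and the remaining factors are nonincreasing. So $t^{9/4}K_n(t)$ is nonincreasing on $(1,\theta_n]$.

In particular $tK_n(t)$ is nonincreasing there. If $T\ge\theta_{n+1}$, then $\tau^{5/4}(T-\tau)$ is increasing for $\tau\le5T/9$, a range that includes $(1,\theta_n]$. So $\tau K_n(\tau)/(T-\tau)$ is also nonincreasing on $(1,\theta_n]$. It follows that

$$r_n=\inf_{t\ge\theta_n}tK_n(t),\qquad M_n(T)=\inf_{\theta_n\le\tau<T}\frac{\tau K_n(\tau)}{T-\tau}\quad(T\ge\theta_{n+1}).\tag{8}$$

*Step 2.* Put $n=j+9$, $\nu_0=r_j/4$ and $\nu_{k+1}=\nu_k/(1+1/\theta_{n+k+1})$. We claim that

$$K_{n+k}(t)\ge K_k^{(0)}(t/\nu_k)\qquad\text{for }t\ge\theta_{n+k}.\tag{9}$$

For $k=0$ we have $t\ge2\nu_0$, and

$$K_n(t)\ge1+M_{n-1}(t+e)\ge1+\frac{r_{n-1}}{2t}\ge1+\frac{2\nu_0}t\ge\frac t{t-\nu_0}=K_0(t/\nu_0).$$

Assume (9) for $k$. Let $t\ge\theta_{n+k+1}$ and $T=t+e$. By (8) and (9), $M_{n+k}(T)\ge M^{(0)}_k(T/\nu_k)$. Therefore

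$$K_{n+k+1}(t)\ge K_{n+k}(T)\big(1+M_{n+k}(T)\big)\ge K^{(0)}_{k+1}(T/\nu_k)\ge K^{(0)}_{k+1}(t/\nu_{k+1}).$$

The last inequality uses $T/\nu_k\le t/\nu_{k+1}$. This proves (9).

Since $\sum_{k\ge1}1/\theta_{n+k}\le5/8<\log2$, we have $\nu_k\ge\nu_0/2=r_j/8$ for all $k$. Now (8) and (9) give $r_{n+k}\ge\nu_kr_k^{(0)}\ge r_jr_k^{(0)}/8$. ∎

**Theorem 8.** *The limit $\beta=\lim_{n\to\infty}(r_n^{(0)})^{1/n}$ exists and satisfies $3.477\le\beta\le3.489$. Whenever $cm\ge2\delta$,*

$$\log_\beta\frac{cm}{2\delta}-11<N_0<\log_\beta\frac{cm}{2\delta}+2 .$$

*Proof.* By Proposition 7(a), the sequence $3r_n$ is submultiplicative. Fekete's lemma shows that the limit exists and that $3r_n\ge\beta^n$. The bounds on $\beta$ follow from (6).

Iterating Proposition 7(b) gives $r_{i(j+9)}\ge(r_j/8)^ir_0$. Taking $i$th roots and letting $i\to\infty$ gives $r_j\le8\beta^{j+9}$.

By Theorem 4, $R_0<r_{N_0}\le8\beta^{N_0+9}<\beta^{N_0+11}$, which is the lower bound. If $N_0\ge1$, then $\beta^{N_0-1}\le3r_{N_0-1}\le3R_0<\beta R_0$, which is the upper bound. For $N_0=0$ the upper bound is trivial. ∎

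## 5 INEXACT FUNCTION EVALUATIONS

The only effect of inexactness on (2) is that $M_n$ is evaluated at $t+1$ in place of $t$. We show that this shift costs a bounded number of evaluations, and then allow the intervals to be random.

### 5.1 The Same Rate of Convergence

**Theorem 9.** *For all $m,c,\delta>0$,*

$$N_0\le N_1\le N_0+12\qquad\text{and}\qquad N_1\le\left\lceil\log_{3.477}\frac{2cm}{3\delta}\right\rceil_+ .$$

*The algorithm of Proposition 3 meets both upper bounds. In particular, $N_1=\log_\beta(cm/\delta)+O(1)$ as $cm/\delta\to\infty$.*

*Proof.* An exact value is a permissible reply to an inexact evaluation, so $N_0\le N_1$.

Proposition 2(c) gives $r_3^{(1)}\ge4(9/5)^3>16$. By Proposition 7(b) with $j=3$, it follows that $r^{(1)}_{k+12}\ge2r_k^{(0)}$. For $k=N_0$ the right side exceeds $2R_0=R_1$. Proposition 3 now gives $N_1\le N_0+12$.

For the explicit bound, take $e=1$. By (3), with $u=1/t\in(0,1)$,

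$$\sqrt{K_1(t)}-\Big(1+\frac{3u}4\Big)^3\ge(1+2u)\Big(1+\frac u2+\frac{3u^2}8\Big)-\Big(1+\frac{3u}4\Big)^3=\frac{u(16-20u+21u^2)}{64}>0 .$$

So $K_1\ge P_{3/4}$. Suppose that $K_n\ge P_\lambda$. Proposition 5(a,b), with $v=\lambda/(t+1)$, gives for $t>1$

$$K_{n+1}(t)^{1/6}\ge\Big(1+\frac\lambda t\Big)\Big(1+\frac{(\gamma-1)\lambda}{t+1+\lambda}\Big)\ge1+\frac{\lambda'}t,\qquad\lambda'=\lambda+(\gamma-1)\lambda\,\frac{1+\lambda}{2+\lambda}.$$

Hence $K_2\ge P_{1.93}$ and $K_3\ge P_{5.49}$. Since $\lambda'-1\ge\gamma(\lambda-1)$, for $n\ge3$ we have $K_n\ge P_\lambda$ with $\lambda=4.49\,\gamma^{n-3}$.

By Proposition 5(a), these estimates and $r_0=4$ give $r_n^{(1)}>1.5\,\gamma^n$ for every $n\ge0$. Proposition 3 completes the proof. ∎

### 5.2 Confidence Intervals

In a simulation, each interval contains the true value only with high probability. The Bonferroni argument of Ehrlichman and Henderson (2007) carries over with the smaller count.

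**Corollary 10.** *Let $0<\alpha<1$ and $n=\lceil\log_{3.477}(2cm/(3\delta))\rceil_+$. Suppose that each evaluation, including the two at the endpoints, returns an interval of width at most $\delta$. Suppose also that, conditionally on the past, this interval contains the true value with probability at least $1-\alpha/(n+2)$. Then a $\delta$-root can be returned with probability at least $1-\alpha$, using at most $n$ evaluations besides those at the endpoints.*

*Proof.* Run the algorithm of Proposition 3. Stop with an arbitrary output if it would exceed $n$ evaluations or if a reading contradicts Proposition 1. With probability at least $1-\alpha$, all of the at most $n+2$ intervals are correct. In that event Theorem 9 applies. ∎

## 6 CONCLUSION

Table 1 compares the guarantees over the whole class $\mathcal H$. The columns marked EH evaluate the two bounds of Ehrlichman and Henderson (2007) quoted in Section 1, with $\theta=2.73$. The column $N_0$ is obtained from the two sides of Theorem 6, and the last column is the explicit bound of Theorem 9.

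Table 1: Worst-case numbers of evaluations.

| $cm/\delta$ | Bisection | EH, exact | $N_0$ | EH, inexact | Theorem 9 |
|---|---|---|---|---|---|
| $10^4$ | 13 | 8 | 6 | 10 | 8 |
| $10^6$ | 19 | 12 | 10 | 14 | 11 |
| $10^8$ | 26 | 17 | 13 or 14 | 19 | 15 |
| $10^{10}$ | 33 | 21 | 17 | 23 | 19 |
| $10^{12}$ | 39 | 25 | 21 | 28 | 22 |

For deterministic algorithms, the exact problem is now solved and the inexact problem is solved up to an additive constant. We have no closed form for $\beta$. We also do not know whether randomization increases the base, although Theorem 4 limits the saving to a factor of two in the number of evaluations. All of these results count evaluations; they do not address the number of simulation replications needed to produce each interval.
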